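\documentclass[letterpaper,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scrS}{\mathscr{S}}
\newcommand{\scrT}{\mathscr{T}}
\newcommand{\T}{\top}
\newenvironment{pf}[1][Proof]{\par\noindent\hspace{2em}\emph{#1: }}{\hspace*{\fill}$\blacksquare$\par\medskip}

\title{\LARGE\textbf{Sparsity-Constrained Linear Quadratic Gaussian Control:\\ The Worst-Case Value of Feedback Timing Is Linear in the State Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear quadratic control with Gaussian disturbances when only a limited number of control actions is allowed. We ask how much is gained by choosing the actuation times by feedback. For every linear plant with $n$ states and every causal policy that acts at most $d$ times, we show that some schedule fixed in advance, with at most $\lceil 8n(1+1/\varepsilon)\rceil d$ actuation times, attains at most $1+\varepsilon$ times the cost of the policy. The bound does not depend on the horizon, the weights, or the stability and conditioning of the plant. Its order in $n$ is optimal: for even $n$, enlarging the budget by a fixed factor below $n/2$ can leave an arbitrarily large cost ratio. For controllable and observable time-invariant problems, we obtain corresponding bounds between event-triggered control and periodically repeated schedules.
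\end{abstract}

\section{Introduction}

Energy and network limitations often require an actuator to stay idle most of the time \cite{Nagahara,Survey}. A basic model of this requirement is linear quadratic (LQ) control with a bound on the number of nonzero inputs \cite{Imer,Gao,Shi}. Once the actuation times are given, the inputs follow from a Riccati recursion. The difficulty is the timing.

One approach fixes the times before operation. Convex relaxations \cite{Jiao} and greedy algorithms \cite{Chamon,NO24} have been analyzed for this purpose. Nishida and Okano \cite{NO24} compare a greedy schedule with the best fixed schedule, and note that a practical controller could revise its decisions as observations arrive. This raises a question about the benchmark itself: how far is the best fixed schedule from the best controller that chooses its times by feedback?

The other approach, event-triggered control, uses such feedback. Threshold rules are studied in \cite{Demirel}. Rollout rules that improve on periodic control are given in \cite{Antunes} and, for sparse inputs, in \cite{NO26}. These improvements bound the advantage of feedback timing from below. Upper bounds are known for models in which one event resets the entire state or estimation error. The cost ratio is three for a scalar integrator \cite{Astrom} and at most three for multidimensional integrators \cite{Andren}. A limitation for the $\ell_2$ gain is proved in \cite{Hespanha}. In sparse LQ control, an action generally moves the state in only a few directions, so there is no reset. We know of no earlier general upper bound for this setting.

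This paper determines the worst-case advantage, measured in actuation times, up to a constant factor. For Gaussian disturbances, $O(n/\varepsilon)$ fixed times per event suffice to match any causal policy within a factor $1+\varepsilon$ (Theorem~\ref{th:main} and Corollary~\ref{cor:budget}). For even $n$, about $n/2$ fixed times per event can be necessary to match it within any constant factor (Theorem~\ref{th:lower}).

The schedule is the union of the actuation times in $M$ simulated runs of the policy. If only the initial state is random, superposition suggests that about $n$ runs are enough. Process noise has a dimension that grows with the horizon, and the policy may depend on all of it discontinuously. We therefore couple the runs. Each run has exactly the correct distribution, while the ensemble as a whole carries the noise covariance along almost every sample path, up to an arbitrarily small error.

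Section~\ref{sec:problem} states the problem, and Section~\ref{sec:cost} expresses the cost of a fixed schedule. Section~\ref{sec:coupling} constructs the coupling. The guarantees are proved in Section~\ref{sec:guarantee}, and their sharpness is examined in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes the paper.

\textbf{Notation:}
The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For $P\succeq0$, we put $\|x\|_P^2=x^\T Px$. The $i$th row of a matrix $C$ is $[C]_i$, and $\mathbf 1$ is the all-ones vector.

\section{Problem formulation}\label{sec:problem}

Let $\scrT=\{0,\dots,N-1\}$. The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
x_0&=\bar x+G_0\omega_0,\\
x_{k+1}&=A_kx_k+B_ku_k+G_{k+1}\omega_{k+1},\quad k\in\scrT,
\end{aligned}
\end{equation}
where $x_k\in\R^n$, $u_k\in\R^m$, and $\omega_0,\dots,\omega_N$ are independent $\mathcal N(0,I_p)$ vectors. The matrices are arbitrary.

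A \emph{policy} $\pi$ is a sequence of Borel maps $u_k=\pi_k(\omega_0,\dots,\omega_k)$ with $\E\|u_k\|^2<\infty$. This includes nonlinear state feedback with memory. It also includes randomization, because $G_k$ may have zero columns. The actuation set and the cost of $\pi$ are
\begin{align*}
\scrS^\pi&=\{k\in\scrT:u_k\ne0\},\\
J(\pi)&=\E\Big[\|x_N\|_{Q_N}^2+\sum_{k\in\scrT}\ell_k(x_k,u_k)\Big].
\end{align*}
Here $Q_N\succeq0$, and each $\ell_k$ is a positive semidefinite quadratic form in $(x,u)$. The standard choice is
\begin{equation}\label{eq:standard}
\ell_k(x,u)=x^\T Q_kx+u^\T R_ku,\quad Q_k\succeq0,\ R_k\succ0.
\end{equation}

A \emph{schedule} is a set $\scrS\subseteq\scrT$. Its cost $J(\scrS)$ is the minimum of $J(\pi)$ over the policies with $\scrS^\pi\subseteq\scrS$. Thus the input values still use feedback, and only the times are fixed. We write $J^\circ=J(\scrT)$ for the unconstrained optimal cost.

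With $G_k=0$, constant $(A_k,B_k)$, and \eqref{eq:standard}, minimizing $J(\scrS)$ subject to $|\scrS|\le d$ is the problem of \cite{NO24}. Our aim is to compare the costs of schedules with those of policies whose random set $\scrS^\pi$ is small.

\section{Explicit form of the cost of a schedule}\label{sec:cost}

We collect standard dynamic programming facts in the form needed later. Call $u$ \emph{admissible} for $\scrS$ at time $k$ if $k\in\scrS$ or $u=0$. Define $P_N^\scrS=Q_N$ and
\[
\|x\|_{P_k^\scrS}^2=\min_{u\text{ admissible}}\big\{\ell_k(x,u)+\|A_kx+B_ku\|_{P_{k+1}^\scrS}^2\big\}.
\]
The expression in braces is a positive semidefinite form, so the minimum is attained by a linear function of $x$. Enlarging $\scrS$ cannot increase $P_k^\scrS$. Hence $D_k^\scrS=P_k^\scrS-P_k^\scrT$ satisfies $0\preceq D_k^\scrS\preceq D_k^\emptyset$, and $D_N^\scrS=0$. Put
\[
q_k^\scrS(x,u)=\ell_k(x,u)+\|A_kx+B_ku\|_{P_{k+1}^\scrS}^2-\|x\|_{P_k^\scrS}^2.
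\]
The form $q_k=q_k^\scrT$ is positive semidefinite.

\begin{proposition}\label{prop:cost}
For every schedule $\scrS$ and policy $\pi$,
\begin{align}
J(\scrS)&=\|\bar x\|_{P_0^\scrS}^2+\sum_{k=0}^N\tr[G_k^\T P_k^\scrS G_k],\label{eq:JS}\\
J(\pi)-J^\circ&=\E\sum_{k\in\scrT}q_k(x_k,u_k).\label{eq:regret}
\end{align}
Moreover, if $u$ is admissible for $\scrS$ at time $k$, then
\begin{equation}\label{eq:diss}
\|x\|_{D_k^\scrS}^2\le q_k(x,u)+\|A_kx+B_ku\|_{D_{k+1}^\scrS}^2 .
\end{equation}
\end{proposition}
\medskip

\begin{pf}
Let $V$ be the right-hand side of \eqref{eq:JS}. Since $\omega_{k+1}$ is independent of $(x_k,u_k)$, telescoping gives
\[
J(\pi)=V+\E\sum_{k\in\scrT}q_k^\scrS(x_k,u_k)
\]
for every policy. The form $q_k^\scrS$ is nonnegative at admissible inputs and vanishes at the minimizing input. This proves \eqref{eq:JS}. Taking $\scrS=\scrT$ gives \eqref{eq:regret}. Inequality \eqref{eq:diss} restates $q_k^\scrS(x,u)\ge0$.
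\end{pf}

\section{Coupling of Gaussian disturbances}\label{sec:coupling}

Fix an integer $M>8n$. We store the states of $M$ runs as the columns of a matrix $Y\in\R^{n\times M}$. One run may have a much larger state than all the others, and this would make the sample covariance hard to control. We therefore track only $n$ linear combinations of the runs, in which no run has a large coefficient.

\begin{definition}
A matrix $C\in\R^{M\times n}$ is \emph{flat} if $C^\T C=I_n$ and $\|[C]_i\|\le0.53$ for all $i$. We write
\[
\Sigma(Y,C)=YCC^\T Y^\T .
\]
\end{definition}
\medskip

The next proposition is the main technical step.

\begin{proposition}\label{prop:coupling}
Let $Y\in\R^{n\times M}$, $G\in\R^{n\times p}$, $\delta\in(0,1)$, and let $C$ be flat. There is a random pair $(\Omega,C')$ such that each column of $\Omega\in\R^{p\times M}$ has distribution $\mathcal N(0,I_p)$, the matrix $C'$ is flat, and
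\begin{equation}\label{eq:coupling}
\Sigma(Y+G\Omega,C')\succeq\Sigma(Y,C)+(M-8n)GG^\T-\delta I_n
\end{equation}
holds with probability at least $1-\delta$. The pair can be chosen as a Borel function of $(Y,C)$ and of a sequence of independent Gaussian vectors.
\end{proposition}
\medskip

\begin{remark}
The failure probability can be made arbitrarily small with $M$ fixed. This is why the horizon does not enter our guarantee. Ensemble filters also use dependent perturbations to suppress sampling error in a covariance \cite{Pham,Raanes}. Here each run must in addition retain its exact distribution, since nothing is assumed about the policy. Our proof uses small Gaussian steps in a subspace and freezes coordinates near a barrier, a device from discrepancy minimization \cite{Lovett}.
\end{remark}
\medskip

We need two lemmas. The first is a quantitative form of the coherence condition of Saunderson \emph{et al.} \cite{Saunderson} and uses their construction.

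\begin{lemma}\label{lem:corr}
For every flat $C$ there is a matrix $\Gamma(C)$, Borel in $C$, that has unit diagonal and satisfies $0\preceq\Gamma(C)\preceq2I_M$ and $\Gamma(C)C=0$.
\end{lemma}
\medskip

\begin{pf}
Let $Z=I_M-CC^\T$ and $a_i=\|[C]_i\|^2\le0.2809$. Since $Z$ is an orthogonal projector, $Z_{ii}=1-a_i$ and $\sum_{j\ne i}Z_{ij}^2=a_i(1-a_i)$. Consider the map
\[
y\mapsto\Big(\frac{1-\sum_{j\ne i}Z_{ij}^2y_j}{(1-a_i)^2}\Big)_{i=1}^M .
\]
It sends $[0,2]^M$ into itself, because $2a_i(1-a_i)\le1$ and $(1-a_i)^2>1/2$. It is a contraction in the maximum norm, because $a_i/(1-a_i)<1/2$. Its fixed point $y$ is the limit of the iterates from $0$, so it is Borel in $C$. It satisfies $\sum_jZ_{ij}^2y_j=1$ for all $i$. Hence $\Gamma(C)=Z\diag(y)Z$ has the required properties.
\end{pf}

For a pair $(Y,C)$ with $C$ flat, let $H=\{i:\|[C]_i\|>1/2\}$. Let $\Pi=\Pi(Y,C)$ be the orthogonal projector onto
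\[
\{v\in\R^M:\ Yv=0,\ C^\T v=0,\ v_i=0\text{ for }i\in H\}.
\]

\begin{lemma}\label{lem:step}
(a) It holds that $\tr[\Pi\,\Gamma(C)]\ge M-8n+1$.

(b) Suppose that $\Sigma(Y,C)\succeq\sigma^2I_n$ with $\sigma>0$. Let $g\in\R^n$ and $z\in\R^M$ satisfy $C^\T z=0$ and $\|g\|\|z\|\le0.03\sigma$. Then there is a flat $C^+$ with
\[
\Sigma(Y+gz^\T,C^+)=\Sigma(Y,C)+\|\Pi z\|^2gg^\T .
\]
\end{lemma}
\medskip

\begin{pf}
(a) The squared row norms of $C$ sum to $n$, so $|H|\le4n-1$. The range of $I_M-\Pi$ is the orthogonal sum of the coordinate subspace of $H$ and a subspace of dimension at most $2n$. By Lemma~\ref{lem:corr},
\[
\tr[(I_M-\Pi)\Gamma(C)]\le|H|+2\cdot2n\le8n-1,
\]
while $\tr\Gamma(C)=M$.

(b) The matrix $F=YC$ is invertible with $\|F^{-1}\|\le1/\sigma$. Put
\[
v=\Pi z,\quad f=F^{-1}g,\quad\Lambda=I_n+\|v\|^2ff^\T,
\]
and $C^+=(C+vf^\T)\Lambda^{-1/2}$. Since $C^\T v=0$, the columns of $C^+$ are orthonormal. Since $\Lambda\succeq I_n$,
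\[
\|[C^+]_i\|\le\|[C]_i\|+|v_i|\|f\|.
\]
For $i\in H$ the last term vanishes. For $i\notin H$ the sum is at most $0.5+0.03$. Thus $C^+$ is flat.

Using $Yv=0$, $z^\T C=0$, and $z^\T v=\|v\|^2$, we obtain
\[
(Y+gz^\T)(C+vf^\T)=F+\|v\|^2gf^\T=F\Lambda .
\]
Therefore $\Sigma(Y+gz^\T,C^+)=F\Lambda F^\T=FF^\T+\|v\|^2gg^\T$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:coupling}]
Let $b=\|Y\|+\|G\|\sqrt{2pM/\delta}$. Choose $\tau>0$ such that $2\tau b+\tau^2\le\delta/2$ and $YC+\tau I_n$ is invertible. Put $\tilde Y=Y+\tau C^\T$, and let $\sigma>0$ be the least singular value of $\tilde YC=YC+\tau I_n$.

We update a current pair $(\hat Y,\hat C)$, starting from $(\tilde Y,C)$. There is one round for each column $g$ of $G$, and each round has $\nu$ steps. In a step, draw a fresh $\xi\sim\mathcal N(0,I_M)$ and set
\[
z=\nu^{-1/2}\Gamma(\hat C)^{1/2}\xi .
\]
Then $\hat C^\T z=0$. Call the step \emph{short} if $\|g\|\|z\|\le0.03\sigma$. If this step and all earlier ones are short, replace $\hat C$ by the matrix $C^+$ of Lemma~\ref{lem:step}(b). Otherwise leave $\hat C$ unchanged. In both cases replace $\hat Y$ by $\hat Y+gz^\T$. While all steps are short, $\Sigma(\hat Y,\hat C)$ is nondecreasing, so the lemma remains applicable.

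Let the $j$th row of $\Omega$ be the sum of the vectors $z^\T$ in round $j$, and let $C'$ be the final $\hat C$. It is flat in all cases. Given the earlier steps, each coordinate $z_i$ has distribution $\mathcal N(0,1/\nu)$, because $\Gamma(\hat C)$ has unit diagonal. For fixed $i$, the $p\nu$ variables $z_i$ are therefore independent. Hence column $i$ of $\Omega$ has distribution $\mathcal N(0,I_p)$.

Put $\mu=4M(M+2)$. From $\|z\|^2\le2\|\xi\|^2/\nu$ we get $\E\|z\|^4\le\mu/\nu^2$. By Markov's inequality, the probability that some step is not short is at most
\begin{equation}\label{eq:fail}
p\mu\|G\|^4(0.03\sigma)^{-4}/\nu .
\end{equation}
Now consider the $\nu$ terms $\|\Pi(\hat Y,\hat C)z\|^2$ of one round, each formed before its update. By Lemma~\ref{lem:step}(a), their conditional means sum to at least $M-8n+1$. Their deviations from these means are martingale differences, whose sum has variance at most $\mu/\nu$. By Chebyshev's inequality, the terms sum to less than $M-8n$ with probability at most $\mu/\nu$.

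Choose $\nu$ so that \eqref{eq:fail} plus $p\mu/\nu$ is at most $\delta/2$. Then, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:tilde}
\Sigma(\tilde Y+G\Omega,C')\succeq\Sigma(\tilde Y,C)+(M-8n)GG^\T .
\end{equation}
Since $\E\|\Omega\|_F^2=pM$, we also have $\|Y+G\Omega\|\le b$ with probability at least $1-\delta/2$. In that case, replacing $\tilde Y$ by $Y$ changes each side of \eqref{eq:tilde} by at most $2\tau b+\tau^2\le\delta/2$ in norm. This proves \eqref{eq:coupling}.

All operations are Borel if $1/\tau$ and $\nu$ are taken to be the least suitable positive integers.
\end{pf}

\section{Performance guarantee of fixed schedules}\label{sec:guarantee}

For an integer $M>8n$, let
\[
\kappa=\frac{M}{M-8n}.
\]
Our main result is the following.

\begin{theorem}\label{th:main}
Consider the plant \eqref{eq:plant} with Gaussian disturbances, and let $\pi$ be any policy. There are jointly distributed random sets $\scrS^1,\dots,\scrS^M$, each distributed as $\scrS^\pi$, whose union $\scrS$ satisfies
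\begin{equation}\label{eq:main}
\E J(\scrS)-J^\circ\le\kappa\,(J(\pi)-J^\circ).
\end{equation}
In particular, $\E|\scrS|\le M\,\E|\scrS^\pi|$ and $\E J(\scrS)\le\kappa J(\pi)$.
\end{theorem}
\medskip

In \eqref{eq:main}, $J(\scrS)$ is the set function \eqref{eq:JS}. The schedule is thus drawn offline, independently of the disturbances that act on the real plant.

\begin{pf}
Fix $\delta\in(0,1)$. We first construct the runs. Put $Y_0=\bar x\mathbf 1^\T$. Split $\{1,\dots,M\}$ into $n$ groups of size at least $8$, and let the columns of $C_{-1}$ be their normalized indicator vectors. Then $C_{-1}$ is flat and its range contains $\mathbf 1$, so $\Sigma(Y_0,C_{-1})=M\bar x\bar x^\T$.

For $k=0,\dots,N-1$, apply Proposition~\ref{prop:coupling} to $Y_k$, $G_k$, and $C_{k-1}$ with fresh randomness. Denote the result by $(\Omega_k,C_k)$ and the columns of $\Omega_k$ by $\omega_k^i$. Set
\begin{align*}
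X_k&=[x_k^1,\dots,x_k^M]=Y_k+G_k\Omega_k,\\
U_k&=[u_k^1,\dots,u_k^M],\quad u_k^i=\pi_k(\omega_0^i,\dots,\omega_k^i),\\
Y_{k+1}&=A_kX_k+B_kU_k .
\end{align*}
Given the past of all runs, $\omega_k^i$ has distribution $\mathcal N(0,I_p)$. Hence each run $(x_k^i,u_k^i)_{k\in\scrT}$ has exactly the distribution of the closed loop under $\pi$. Let $\scrS^i=\{k:u_k^i\ne0\}$ and $\scrS=\bigcup_i\scrS^i$.

With probability at least $1-N\delta$, inequality \eqref{eq:coupling} holds in all $N$ applications. Fix such an outcome, and write
\[
D_k=D_k^\scrS,\qquad e_k=\tr[D_k\Sigma(Y_k,C_{k-1})].
\]
The matrix $D_k$ depends on the future of the runs. This causes no difficulty, since \eqref{eq:coupling} is a matrix inequality that holds for this outcome. Taking its trace against $D_k\succeq0$ gives
\begin{multline}\label{eq:up}
e_k+(M-8n)\tr[G_k^\T D_kG_k]\\
\le\tr[D_k\Sigma(X_k,C_k)]+\delta\tr D_k .
\end{multline}

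If $k\notin\scrS$, then $U_k=0$. Every column of $U_kC_k$ is therefore admissible for $\scrS$ at time $k$. Apply \eqref{eq:diss} to the $n$ pairs $(X_kc,U_kc)$, where $c$ is a column of $C_k$. Since $q_k$ is positive semidefinite and $C_kC_k^\T\preceq I_M$, the values of $q_k$ at these pairs sum to at most $\sum_iq_k(x_k^i,u_k^i)$. Thus
\begin{equation}\label{eq:down}
\tr[D_k\Sigma(X_k,C_k)]\le\sum_{i=1}^Mq_k(x_k^i,u_k^i)+e_{k+1}.
\end{equation}

We combine \eqref{eq:up} and \eqref{eq:down} and sum over $k$. Here $e_0=M\|\bar x\|_{D_0}^2$, and $D_N=0$. By \eqref{eq:JS},
\begin{multline*}
(M-8n)(J(\scrS)-J^\circ)\\
\le\sum_{i=1}^M\sum_{k\in\scrT}q_k(x_k^i,u_k^i)+\delta\sum_{k\in\scrT}\tr D_k^\emptyset .
\end{multline*}
On the remaining outcomes we use $J(\scrS)\le J(\emptyset)$ and $q_k\ge0$. Taking expectations and applying \eqref{eq:regret} to each run, we obtain
\[
(M-8n)(\E J(\scrS)-J^\circ)\le M(J(\pi)-J^\circ)+c_0\delta,
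\]
where $c_0$ does not depend on $\delta$.

The distribution of $(\scrS^1,\dots,\scrS^M)$ is a probability vector on a fixed finite set. As $\delta\to0$, these vectors converge along a subsequence. The limit has the same marginals and satisfies \eqref{eq:main}. The last assertions follow from $|\scrS|\le\sum_i|\scrS^i|$, $J^\circ\ge0$, and $\kappa\ge1$.
\end{pf}

\begin{corollary}\label{cor:budget}
If $|\scrS^\pi|\le d$ almost surely, then some deterministic schedule $\scrS^*$ satisfies
\[
|\scrS^*|\le Md,\qquad J(\scrS^*)-J^\circ\le\kappa\,(J(\pi)-J^\circ).
\]
For $\varepsilon>0$ and $M=\lceil8n(1+1/\varepsilon)\rceil$, we have $\kappa\le1+\varepsilon$.
\end{corollary}
\medskip

\begin{pf}
Every value that $\scrS$ takes with positive probability has at most $Md$ elements. One of them has cost at most $\E J(\scrS)$.
\end{pf}

\begin{remark}
Theorem~\ref{th:main} also covers two common variants. Suppose that the controller receives linear measurements with Gaussian noise at every time. The Kalman estimate then obeys a recursion of the form \eqref{eq:plant}, driven by the normalized innovations, and the cost changes by a constant that does not depend on the policy. Suppose instead that the input is held between events. Taking $(x_k,u_{k-1})$ as the state and $u_k-u_{k-1}$ as the input gives the theorem with $n+m$ in place of $n$.
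\end{remark}
\medskip

Theorem~\ref{th:main} is an existence result, and we claim no polynomial running time for the coupling. However, it turns any guarantee relative to the best schedule of size $Md$ into a guarantee relative to all policies with budget $d$. We illustrate this with the greedy algorithm used in \cite{NO24}. It starts from $\scrS_0^g=\emptyset$ and forms $\scrS_{s+1}^g$ by adding to $\scrS_s^g$ the time that lowers $J$ most.

\begin{corollary}
Assume \eqref{eq:standard}, and let
\[
\lambda=1+\max_{k\in\scrT}\|R_k^{-1/2}B_k^\T P_{k+1}^\emptyset B_kR_k^{-1/2}\|.
\]
If $d\ge1$ and $|\scrS^\pi|\le d$ almost surely, then for $s\le N$,
\[
J(\scrS_s^g)-J^\circ\le\kappa(J(\pi)-J^\circ)+e^{-\frac{s}{\lambda Md}}(J(\emptyset)-J^\circ).
\]
\end{corollary}
\medskip

\begin{pf}
We use the standard weak submodularity argument \cite{Das,Elenberg}. By \eqref{eq:JS}, $J(\scrS)$ is a sum of terms $\|x\|_{P_k^\scrS}^2$. In the variables $v_t=R_t^{1/2}u_t$, $t\ge k$, each term is the minimum of a function $v^\T Wv+2w^\T v+\text{const}$ over vectors supported on $\scrS$. Here $W\succeq I$, and the diagonal blocks of $W$ have norm at most $\lambda$.

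Let $\eta=Wv+w$ at the minimizer, so that $\eta_t=0$ for $t\in\scrS$, and put $\eta_t=0$ for $t<k$. Adding a time $t$ lowers the term by at least $\|\eta_t\|^2/\lambda$. Adding the set $\scrS^*$ of Corollary~\ref{cor:budget} lowers it by at most $\sum_{t\in\scrS^*}\|\eta_t\|^2$. Summing over the terms, we see that a greedy step lowers $J(\scrS)$ by at least $(J(\scrS)-J(\scrS^*))/(\lambda Md)$. Iteration and Corollary~\ref{cor:budget} give the claim.
\end{pf}

We next treat the infinite horizon. Suppose that $A_k=A$, $B_k=B$, $G_{k+1}=G$, and $\ell_k=x^\T Qx+u^\T Ru$ for all $k\ge0$, with $Q\succeq0$ and $R\succ0$. The average cost and the actuation rate of a policy are
\begin{align*}
\bar J(\pi)&=\limsup_{N\to\infty}\frac1N\E\sum_{k<N}\ell_k(x_k,u_k),\\
r(\pi)&=\limsup_{N\to\infty}\frac1N\E|\{k<N:u_k\ne0\}|.
\end{align*}
A \emph{periodic schedule} $\scrS$ repeats a finite pattern, whose times need not be evenly spaced. Its density is $r(\scrS)$, and $\bar J(\scrS)$ is the infimum of $\bar J$ over the policies that act only in $\scrS$.

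\begin{theorem}\label{th:periodic}
In this time-invariant setting, let $(A,B)$ be controllable and $(A,Q^{1/2})$ observable. For every policy $\pi$ with $\bar J(\pi)<\infty$ and every $\delta>0$, there is a periodic schedule with
\[
r(\scrS)\le Mr(\pi)+\delta,\qquad\bar J(\scrS)\le\kappa\bar J(\pi)+\delta .
\]
\end{theorem}
\medskip

\begin{pf}
Choose $K$ with $(A+BK)^n=0$. Let $\|x\|_{Q_f}^2$ be the noise-free cost of applying this gain for $n$ steps from $x$.

By observability, $x_N$ is a fixed linear function of $(Q^{1/2}x_k,u_k,\omega_{k+1})$ for $N-n\le k<N$. Since $R\succ0$ and $\bar J(\pi)<\infty$, the moment $\E\|x_N\|^2$ under $\pi$ is bounded along a subsequence of horizons. For these $N$, apply Theorem~\ref{th:main} with $Q_N=Q_f$. Approximating the resulting probabilities by rational numbers, we obtain a finite list of schedules $\scrS_j\subseteq\scrT$. Their mean size is at most $(Mr(\pi)+o(1))N$, and their mean cost is at most $(\kappa\bar J(\pi)+o(1))N$.

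Form one block of length $N+n$ for each $\scrS_j$, and repeat the list of blocks periodically. In block $j$, allow the offsets in $\scrS_j$ together with the first $n$ and the last $n$ offsets. This uses at most $|\scrS_j|+2n$ times.

Let the input be the sum of separate linear responses to $x_0$ and to each disturbance. A disturbance entering at an offset in $\{1,\dots,N\}$ is controlled by the optimal gains for $\scrS_j$ until offset $N$, and then by $K$ for $n$ steps. The other disturbances and $x_0$ are controlled at once by $K$ for $n$ steps. These responses use only allowed times. The disturbances are independent and centered, so their expected costs add. Those entering at offsets $1,\dots,N+n$ of block $j$ contribute at most $J(\scrS_j)+n\tr[G^\T Q_fG]$. Dividing by $N+n$ and taking $N$ large proves the theorem.
\end{pf}

\section{Examples and comparison with existing results}\label{sec:examples}

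\subsection{Necessity of a factor linear in the dimension}

The following example lets the direction of actuation rotate. A policy can wait until this direction suits the current state, whereas a schedule must prepare for all $n$ directions.

\begin{theorem}\label{th:lower}
Let $n$ be even, $\gamma\in(0,1)$, and $\alpha\ge1$. Take $m=1$, $x_0=0$, $G_k=I_n$ for $k\ge1$, $\ell_k=\|x\|^2+u^2$, and $Q_N=0$. There are a controllable pair $(A,B)$, an integer $h$, a number $\beta>0$, and a policy $\pi$ such that the following hold for every sufficiently large multiple $N$ of $h$.
\begin{enumerate}
\item The policy acts at most $d=2N/h$ times, and $J(\pi)\le\beta N$.
\item Every schedule with $|\scrS|\le(1-\gamma)nd/2$ has $J(\scrS)\ge\alpha\beta N$.
\end{enumerate}
\end{theorem}
\medskip

\begin{pf}
Identify $\R^n$ with $\mathbb C^{n/2}$. Let $O$ rotate coordinate $j$ by the angle $2\pi\phi_j$, where $1,\phi_1,\dots,\phi_{n/2}$ are linearly independent over the rationals. Let $B=(1,\dots,1)\in\mathbb C^{n/2}$. Choose $L>1$ with $\gamma^3L^\gamma\ge16\alpha$.

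By Kronecker's theorem, the points $b_t=O^{-t-1}B$, $t\ge0$, are dense in the torus of vectors with unimodular coordinates. Choose $t_0$ so that every point of the torus is within $1/(2L)$ of some $b_t$ with $t<t_0$. The same then holds for $t_0\le t<2t_0$, because $O$ is an isometry of the torus. Put $\rho=L^{1/h}$, where $h$ is so large that
\[
\rho^{2t_0}\le2,\qquad h\ge32nt_0+4,\qquad h\ge4/\gamma .
\]
Let $A=\rho O$ and $\beta=2nhL^2$. The pair $(A,B)$ is controllable, since $A$ has distinct eigenvalues and $B$ excites every mode.

\emph{1)} The policy works in blocks of length $h$. Let $x$ be the state at the start of a block. Every complex number of modulus at most one is the mean of two unimodular numbers. Hence there are offsets $t<t_0\le t'<2t_0$ with
\[
\Big\|x-\frac{\|x\|}{2}(b_t+b_{t'})\Big\|\le\frac{\|x\|}{2L}.
\]
Take the first such pair. Apply the input $-\rho^{t+1}\|x\|/2$ at offset $t$ and $-\rho^{t'+1}\|x\|/2$ at offset $t'$. Each has magnitude at most $\|x\|$.

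The state at offset $s\le h$ is a function of $x$ plus independent centered noise. The noise has second moment at most $nhL^2$. For $s<2t_0$, the first part has squared norm at most
\[
4\big(1+\sqrt{n/2}\big)^2\|x\|^2\le8n\|x\|^2 .
\]
For $s\ge2t_0$ it equals $A^s(x-\|x\|(b_t+b_{t'})/2)$, whose squared norm is at most $\|x\|^2/4$. By induction, $\E\|x\|^2\le\frac43nhL^2$ at the start of every block. The expected cost of a block is therefore at most
\[
\Big(16nt_0+\frac h4+2\Big)\frac43nhL^2+nh^2L^2\le\beta h .
\]

\emph{2)} Let $\Phi_{k,j}$ be the transition matrix from time $k$ to time $k+j$ under the optimal gains for $\scrS$. Since $m=1$, the rank of $\Phi_{k,j}-A^j$ is at most $s_{k,j}=|\scrS\cap[k,k+j)|$. The two matrices thus agree on a subspace of dimension at least $n-s_{k,j}$, which gives
\[
\|\Phi_{k,j}\|_F^2\ge\rho^{2j}(n-s_{k,j}).
\]
Also, \eqref{eq:JS} yields
\[
J(\scrS)=\sum_{k\ge1}\tr P_k^\scrS\ge\sum_{j\ge0}\sum_{k=1}^{N-1-j}\|\Phi_{k,j}\|_F^2 .
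\]
There are at least $\gamma h/4$ integers $j$ in $[(1+\gamma/2)h,(1+\gamma)h]$. For each of them, $\rho^{2j}\ge L^{2+\gamma}$ and
\[
\sum_ks_{k,j}\le j|\scrS|\le(1-\gamma^2)nN .
\]
If $N\ge4h/\gamma^2$, the inner sum for such $j$ is at least $L^{2+\gamma}n(\gamma^2N-2h)\ge L^{2+\gamma}n\gamma^2N/2$. Consequently,
\[
J(\scrS)\ge\frac{\gamma^3L^\gamma}{16}\beta N\ge\alpha\beta N .
\]
\end{pf}

\subsection{Comparison with periodic control}

The criterion of \cite{NO26} is $\bar J+\theta r$, where $\theta>0$ is a price per action. That paper gives policies that improve on evenly spaced actuation. For state feedback, we can now bound the largest possible improvement over the best periodic pattern.

\begin{corollary}\label{cor:price}
Under the assumptions of Theorem~\ref{th:periodic},
\[
\inf_{\scrS\text{ periodic}}\{\bar J(\scrS)+\theta r(\scrS)\}\le(8n+1)\inf_\pi\{\bar J(\pi)+\theta r(\pi)\}.
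\]
For even $n$, the factor $8n+1$ cannot be replaced by any number below $n/2$.
\end{corollary}
\medskip

\begin{pf}
For the inequality, take $M=8n+1$ in Theorem~\ref{th:periodic}, so that $\kappa=M$.

For the second claim, use Theorem~\ref{th:lower} with $\alpha=n/\gamma$, and put $\theta=\beta h/(2\gamma)$. The policy has value at most $(1+\gamma)\beta/\gamma$. A periodic schedule has either $r(\scrS)>(1-\gamma)n/h$ or, by taking $N$ to be a large multiple of $h$ and of the period, $\bar J(\scrS)\ge\alpha\beta$. In both cases its value is at least $(1-\gamma)n\beta/(2\gamma)$. Let $\gamma\to0$.
\end{pf}

Thus the dimension-free bounds known for integrators with resets \cite{Astrom,Andren} have no counterpart for general sparse actuation.

\subsection{Limits of the guarantee}

Consider the scalar plant $x_k=\omega_k$ with $\ell_k=(x+u)^2$ and $Q_N=0$. Then $J(\scrS)=N-|\scrS|$.

First, $\kappa$ cannot be replaced by $1$ for any $M$. Let $N=\lceil1/\Pr(\omega_0^2>4M)\rceil$, and let $\pi$ cancel the first state with $x_k^2>4M$. It acts at most once, and it does act with probability greater than $1/2$. Hence $J(\pi)\le N-2M$, while every schedule of size $M$ costs $N-M$. The ratio is at least $1+M/N\ge1+e^{-O(M)}$. A factor $1+\varepsilon$ therefore requires $M$ to grow at least logarithmically in $1/\varepsilon$.

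Second, the Gaussian assumption cannot be weakened to zero mean and unit variance. Let $\omega_k$ equal $\pm a^{-1/2}$ with probability $a/2$ each, and zero otherwise, where $a<1/M$. Canceling every nonzero state costs nothing and takes $aN$ actions on average. Every random schedule with $\E|\scrS|\le MaN$ has expected cost at least $(1-Ma)N>0$.

\section{Conclusion}\label{sec:conclusion}

For LQ control with Gaussian disturbances, we have shown that feedback timing can be replaced by a fixed schedule with $O(n/\varepsilon)$ times as many actuation times, at a cost factor of $1+\varepsilon$. For each fixed $\varepsilon$, linear growth in $n$ is necessary. The dependence on $\varepsilon$ is not settled: the required enlargement lies between the orders $n+\log(1/\varepsilon)$ and $n/\varepsilon$. Closing this gap and treating other light-tailed disturbances remain open.

\end{document}
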